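# Defending the Outcome of an Election: EXP-Completeness and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

A misinformation campaign does the most harm when it changes who wins. Wilder and Vorobeychik (2019) model the defense against such a campaign as a zero-sum game over advertising channels, scored by the expected number of misled voters. We study the same game scored by the probability that the winner changes. We prove that this game is EXP-complete, even when the channels have disjoint audiences of constant size and the attacker needs only three votes. Hence, unconditionally, no polynomial-time algorithm can compute its value or name a single action of an optimal defense. The same method shows that the election protection game of Yin et al. (2018), known to be NP-hard, is EXP-complete. We then give a polynomial-time approximation scheme for disjoint audiences. It stays within the defender's budget and needs only an arbitrarily small slack in the margin of victory. No slack is needed when the margin is constant or sufficiently uncertain.

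## Introduction

An election exists to choose a winner. A false story that moves many votes in a safe race leaves that choice intact, while one that moves a few votes in a close race overturns it. A platform or fact-checker with limited resources therefore wants to know how to keep the outcome safe.

Wilder and Vorobeychik (2019) introduced a game for this setting. An attacker spreads a story through some advertising channels, hoping to make a favored candidate win, and a defender protects some of the channels. Their algorithms minimize the expected number of voters who switch. This objective is a sum over voters, which is what makes it tractable. However, minimizing it can lose an election that could have been defended with certainty. Yin et al. (2018) optimize the outcome directly, in a model where the attacker deletes groups of voters. They prove NP-hardness and give algorithms based on integer programming. These works leave open both the true complexity of defending an outcome and the possibility of doing so near-optimally in polynomial time.

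This paper asks: *how hard is it to minimize the probability that an attacker changes the winner?* We obtain the following answers.

1. In the *disjoint* case, where each voter follows one channel, optimal defense is EXP-complete. For expected votes this is the easy case, with an FPTAS. Our instances have two candidates, unweighted voters and known preferences. Finding even one set of channels that an optimal defense protects is EXP-hard.

2. The disjoint case nevertheless has a polynomial-time approximation scheme. With no extra budget, the defender comes within $\epsilon$ of an optimal defender whose lead is smaller by an $\epsilon$ fraction. This also covers the game of Yin et al. with two candidates.

3. In the *nondisjoint* case, the problem is EXP-complete even when all probabilities are 0 or 1. So is the game of Yin et al., with vote counts in unary and the number of candidates part of the input.

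4. When the margin is sufficiently *uncertain*, the disjoint case has an additive approximation scheme with no slack. This holds whether or not the attacker learns the true margin.

## Problem Formulation

We use the model of Wilder and Vorobeychik (2019) and change only its payoff. There are $n$ voters, a set $C$ of $m$ channels, and two candidates $c_a$ and $c_d$. We write $\theta_v=1$ if voter $v$ starts out supporting $c_d$, and $\theta_v=0$ otherwise. Each link between a channel $u$ and a voter $v$ carries rational probabilities $p_{uv}$ of persuasion and $q_{uv}$ of immunization. Both are zero when there is no link.

The attacker picks a set $S_a$ of at most $k_a$ channels. Simultaneously, the defender picks a set $S_d$ of at most $k_d$ channels. Each voter $v$ then switches to $c_a$, independently, with probability
$$\theta_v\prod_{u\in S_d}(1-q_{uv})\Big(1-\prod_{u\in S_a}(1-p_{uv})\Big).$$
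The population is *disjoint* if each voter is linked to one channel, and *nondisjoint* in general.

Let $X$ be the number of voters who switch. The *margin* $\Delta$ is the least number of switches that gives $c_a$ a strict majority. A *defense* is a distribution $\sigma$ over sets $S_d$. Define
$$\tau(x)=\min_\sigma\max_{|S_a|\le k_a}\Pr[X\ge x].$$
The value of the *outcome game* is $\tau=\tau(\Delta)$. A defense is *$\epsilon$-optimal* if it holds every attack to the value of the game plus $\epsilon$. The decision problem asks whether $\tau$ is at most a given rational number. It lies in EXP, because each payoff can be computed by dynamic programming and the game is then a linear program of exponential size.

The two objectives can disagree sharply. Take $k_a=k_d=1$ and two disjoint channels that reach $2\Delta$ and $\Delta-1$ supporters of $c_d$, with $p=q=1$. Protecting the first channel makes the election safe. The defense that minimizes $\mathbb E[X]$ leaves it open with probability $(\Delta-1)/(3\Delta-1)$, so for large $\Delta$ it loses about a third of the time.

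## Related Work

Two lines of research are closest to ours. The first concerns attacks on elections. Wilder and Vorobeychik (2018) and Chen et al. (2019) maximize the probability of victory for an attacker who faces no defender. Yin et al. (2018) introduced the defender's problem for group deletion. Dey et al. (2019) show that deciding whether a deterministic defense stops every such attack is NP-complete with three candidates. We know of no earlier EXP-hardness result or approximation scheme for randomized defense of the outcome in either model.

The second concerns zero-sum games with exponentially many actions. Xu (2016) reduces security games with additive payoffs to combinatorial optimization, and Wang and Shroff (2017) study nonadditive payoffs. Games whose payoffs are given by an arbitrary circuit are EXP-complete (Feigenbaum, Koller, and Shor 1995), while coarse approximation of their value lies in the polynomial hierarchy (Fortnow et al. 2008). Behnezhad et al. (2019) prove EXP-completeness for a Colonel Blotto game with a general payoff function, and give approximation schemes for Blotto strategies of constant support. In our game the input contains no payoff function. In the disjoint case it is a list of independent coins.

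We build on several known ideas. Lemma 1 recasts the algebraic checking of long computations by Feige and Kilian (1997) and Goldwasser, Kalai, and Rothblum (2015). Sets that support a $t$-wise uniform distribution are a standard notion in constraint satisfaction (see Allen, O'Donnell, and Witmer 2015). Our algorithm approximates a utility by exponentials, as Li and Deshpande (2011) do for a single decision maker, and it enumerates count vectors in the manner of Chekuri and Khanna (2005).

## Disjoint populations

### Exact defense

With disjoint channels, $\mathbb E[X]$ depends only on the probability with which each player picks each channel. The outcome also depends on correlations of every order, and these can encode an exponentially long computation. Proofs of all theorems are in the appendix.

**Theorem 1.** *The outcome game is EXP-complete for disjoint populations, even with $\Delta=3$ and at most 32 voters per channel. Approximating $\tau$ to within an additive error given in binary is also EXP-hard.*

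The proof goes through a question about limited independence. For $S\subseteq[M]$ and $x\in\{0,1\}^M$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. The *bias* of $S$ under a distribution is $|\mathbb E\chi_S|$. A distribution is *$t$-wise uniform* if any $t$ coordinates are uniformly distributed. Equivalently, every nonempty set of size at most $t$ has bias zero. We show that it is EXP-hard to decide whether the inputs accepted by a circuit support such a distribution.

**Theorem 2.** *For every $\mathcal L\in\mathrm{EXP}$ there is a polynomial $t_0$ with the following property. Given an input $I$ and an even $t\ge t_0(|I|)$, one can construct in time $\mathrm{poly}(t)$ a circuit accepting a nonempty set $\mathcal A\subseteq\{0,1\}^M$, with $M\ge t$, such that:*

*(a) If $I\in\mathcal L$, some distribution on $\mathcal A$ is $t$-wise uniform.*

*(b) If $I\notin\mathcal L$, every distribution on $\mathcal A$ gives bias at least $2^{-t/2}$ to some $S$ with $t/2<|S|\le t$.*

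*(c) In both cases, $\mathcal A$ is a union of cosets of a subspace $\mathcal K\subseteq\mathbb F_2^M$ whose uniform distribution is $(t/2)$-wise uniform.*

There are two obstacles to turning this into an election. First, the attacker may choose any $k_a$ channels, so no rule confines them to $\mathcal A$. We choose the persuasion probabilities so that $\Pr[X\le2]$ is a convex quadratic function of a sum of channel labels. Its minimizers are the attacks that spell out an accepting computation of the circuit, and all other attacks are dominated.

Second, the defender must profit from any bias of the kind in (b). Protecting $t$ channels amounts to guessing $t$ bits of the attacker's string. We show that the defender's payoff, as a function of the number of correct guesses, has positive finite differences of all the relevant orders. The attacker therefore reaches a known benchmark value in case (a) and falls short of it in case (b).

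An optimal defense may be too long to write down, so one might settle for drawing a single action from it. Property (c) lets us show that this is no easier.

**Theorem 3.** *Under the restrictions of Theorem 1, it is EXP-hard to output any set $S_d$ that has positive probability in some optimal defense. If one can sample from an $\epsilon$-optimal defense in time polynomial in the input length and $\log(1/\epsilon)$, then $\mathrm{BPP}=\mathrm{EXP}$.*

Since $\mathrm P\ne\mathrm{EXP}$, Theorem 1 and the first part of Theorem 3 exclude deterministic polynomial-time algorithms without any assumption. Both use exponentially small differences in payoff, which leaves room for approximation.

### Approximate defense

We first treat a smoothed threshold. Call $\phi:[0,\infty)\to[0,1]$ a *$\kappa$-ramp* if it is nondecreasing, $\kappa$-Lipschitz and equal to 1 on $[1,\infty)$. We assume that $\phi$ can be evaluated in polynomial time. Voters may now have positive integer weights written in binary, in which case $X$ is the total weight that switches.

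**Theorem 4.** *Fix $\epsilon>0$ and $\kappa\ge1$. Given a disjoint population, a scale $L\ge1$ and a $\kappa$-ramp $\phi$, Algorithm 1 computes in polynomial time an $\epsilon$-optimal defense for the game with payoff $\mathbb E\,\phi(X/L)$.*

The algorithm uses constants $d$ and $\delta$ that depend only on $\epsilon$ and $\kappa$. It describes channel $u$ by two *signatures* $\zeta_u,\omega_u\in\mathbb R^d$. Suppose $u$ is attacked, and let $X_u$ be its contribution to $X$. Then $-\ln\mathbb E\,e^{-jX_u/L}$ equals $\zeta_{uj}$ if $u$ is protected, and $\zeta_{uj}+\omega_{uj}$ if it is not.

> **Algorithm 1: ClassGame**
> 1. Let $F$ be the $\lfloor\delta k_a\rfloor$ channels with the largest $\zeta_{u1}$.
> 2. If some $u\notin F$ has $\zeta_{u1}>1/(\delta^2k_a)$, return any defense.
> 3. Group the channels in $F$ by rounded $\omega_u$, and the others by rounded $(\zeta_u,\omega_u)$.
> 4. List a net of vectors $a$ and $b$, which count the attacked and the unprotected channels in each class.
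> 5. Solve the matrix game between these vectors by linear programming.
> 6. Return the defense that draws $b$ from the solution, leaves $b_i$ uniformly random channels of each class $i$ unprotected, and protects the rest.

Channels in one class are nearly interchangeable, so only the counts matter. Setting $F$ aside leaves $O(\log m)$ classes, which is few enough for the counts to have a net of polynomial size. The net needs care on the defender's side, since leaving even one additional large channel open can lose the election.

Now take $L=\Delta$, and let $\phi$ rise linearly from 0 at $1-\epsilon$ to 1 at 1. Then $\phi(X/L)$ lies between the indicators of $X\ge\Delta$ and $X\ge(1-\epsilon)\Delta$, which gives our guarantee for the outcome.

**Corollary 1.** *For fixed $\epsilon\in(0,1)$ and disjoint populations, one can compute in polynomial time a defense within budget $k_d$ such that*
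$$\max_{|S_a|\le k_a}\Pr[X\ge\Delta]\le\tau\big((1-\epsilon)\Delta\big)+\epsilon .$$

If $\Delta<1/\epsilon$, the right side is $\tau+\epsilon$. Thus the EXP-complete instances of Theorem 1 have an additive approximation scheme with no slack.

## Nondisjoint populations

Overlapping audiences rule out such a scheme unless $\mathrm P=\mathrm{NP}$. With $\Delta=1$, the coverage instances of Wilder and Vorobeychik (2019) have $\tau=0$ if $k_d$ channels cover all supporters of $c_d$, and $\tau=1$ otherwise. Overlap also removes the need for finely tuned probabilities in our lower bound.

The same is true of the *group deletion game* of Yin et al. (2018), which is played on a plurality election whose voters are divided into groups. The defender randomizes over sets of at most $k_d$ groups, and the attacker picks at most $k_a$ groups. Groups that are attacked and unprotected are deleted. The attacker's payoff is the probability that the original winner loses.

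**Theorem 5.** *The nondisjoint outcome game is EXP-complete even when all $p_{uv},q_{uv}\in\{0,1\}$. The group deletion game is EXP-complete even when vote counts are written in unary.*

Here the roles are reversed: the defender must hide inside $\mathcal A$, and the attacker looks for a bias.

The second statement uses many candidates. With two candidates, only groups that favor the winner are worth attacking. Each acts as a channel with $p=q=1$ and a single voter, whose weight is the winner's net lead in that group. Corollary 1 then applies.

## Preference uncertainty

In practice the margin is estimated from polls. We model this in the disjoint setting by letting the preferences of voters beyond the attacker's reach be random. The margin $\Delta$ is then a random variable, independent of the persuasion and immunization events. We assume that its distribution is given and is *$\kappa$-spread*: it is supported on $\{1,\dots,L\}$ and gives no value probability above $\kappa/L$. For example, a margin that is uniform within ten percent of an estimate is $O(1)$-spread.

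We consider two of the information models of Wilder and Vorobeychik (2019). Under *stochastic* uncertainty, neither player sees $\Delta$, and the defender minimizes $\max_{S_a}\Pr[X\ge\Delta]$. Under *asymmetric* uncertainty, the attacker sees it, and the defender minimizes $\mathbb E_\Delta\max_{S_a}\Pr[X\ge\Delta\mid\Delta]$. In both models the uncertainty absorbs the slack in Corollary 1.

**Theorem 6.** *Fix $\epsilon>0$ and $\kappa\ge1$. For disjoint populations with a $\kappa$-spread margin, an $\epsilon$-optimal defense can be computed in polynomial time under both stochastic and asymmetric uncertainty.*

**Conclusion:** Scoring a defense by the outcome takes the simplest misinformation game from polynomial time to EXP-completeness, yet near-optimal defenses remain computable in polynomial time. Our scheme is a theoretical one, since the exponent of its running time is $2^{\mathrm{poly}(\kappa/\epsilon)}$. We leave open whether the slack can be removed for large known margins, and whether group deletion is EXP-complete with two candidates.

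---

# Appendix

## A. Hardness of limited independence

We first express an exponential-time computation as the existence of a stationary distribution. Write $f(\nu)$ for the law of $f(w)$ when $w\sim\nu$.

**Lemma 1.** *Let $\mathcal L\in\mathrm{EXP}$. From an input $I$ one can compute in polynomial time a rational $\beta\in(0,1]$, a circuit for a nonempty set $\Omega\subseteq\{0,1\}^b$, and circuits for maps $f_1,g_1,f_2,g_2:\Omega\to\{0,1\}^b$, where $f_2$ is the identity, such that the following holds. For a distribution $\nu$ on $\Omega$, let $\delta_i=\|f_i(\nu)-g_i(\nu)\|_1$. If $I\in\mathcal L$, some $\nu$ has $\delta_1=\delta_2=0$. If $I\notin\mathcal L$, every $\nu$ has $\delta_1+\delta_2\ge\beta$.*

*Proof.* **Polynomials.** Take the tableau of a one-tape machine for $\mathcal L$, with rows $0,\dots,2^\ell$ of $2^\ell$ cells each, where $\ell=\mathrm{poly}(|I|)$. Cell $x$ of a row is a fixed function of cells $x-1,x,x+1$ (mod $2^\ell$) of the previous row. We may assume that $I\in\mathcal L$ exactly when cell 0 of the last row holds the symbol $\mathsf{acc}$.

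Identify the symbols with elements of a finite field $\mathbb F$, chosen below, and write the local rule as a polynomial $\Gamma$ of constant degree. The relation $y=(x-1,x,x+1)$ has a Boolean formula of size $\mathrm{poly}(\ell)$. Let $E(x,y)$ be its arithmetization. Let $R_0$ be the multilinear extension of row 0, which is easy to evaluate because only polynomially many cells are nonblank. Define
$$R_{i+1}(x)=\sum_{y=(y^1,y^2,y^3)\in\{0,1\}^{3\ell}}E(x,y)\,\Gamma\big(R_i(y^1),R_i(y^2),R_i(y^3)\big).$$
Then $R_{i+1}$ agrees with row $i+1$ on Boolean points and has degree at most $\deg E$.

List $R_0$. Then, for each $i$, list the summand above, followed by its sums over the last $1,2,\dots,3\ell$ coordinates of $y$. This gives polynomials $P_0,\dots,P_T$ on $\mathbb F^{4\ell}$, with $T=2^\ell(3\ell+1)$ and with degrees at most some $d=\mathrm{poly}(\ell)$. We have $P_T(0)=\mathsf{acc}$ exactly when $I\in\mathcal L$. For $j\ge1$, the value $P_j(z)$ can be computed in polynomial time from $j$, $z$ and the values of $P_{j-1}$ at three points, which are themselves computable from $(j,z)$. Choose $\mathbb F$ of characteristic 2 with $4d(T+1)\le|\mathbb F|\le2^{\mathrm{poly}(\ell)}$.

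**Claims and replies.** A *claim* is a triple $c=(j,z,v)$, and it is *true* if $P_j(z)=v$. For $j\ge1$, let $\lambda:\mathbb F\to\mathbb F^{4\ell}$ be the curve of degree at most 2 that visits the three points at three fixed parameter values. A *reply* to $c$ is a univariate polynomial $h$ of degree at most $2d$ whose values at those parameters yield $v$ when used in place of the values of $P_{j-1}$. For $r\in\mathbb F$, set
$$\mathrm{next}(c,h,r)=(j-1,\lambda(r),h(r)).$$
A true claim with $j=0$ has the single reply $h=0$, and its next claim is always $c^*=(T,0,\mathsf{acc})$. A false claim with $j=0$ has no reply.

Let $\Omega$ consist of all $w=(c,h,r)$ in which $h$ is a reply to $c$. Let $r^+$ be the successor of $r$ in the cyclic lexicographic order on $\mathbb F$. Define
$$f_1(w)=c,\qquad g_1(w)=\mathrm{next}(w),\qquad f_2(w)=w,\qquad g_2(w)=(c,h,r^+).$$

**If $I\in\mathcal L$,** start at the true claim $c^*$, reply with $h=P_{j-1}\circ\lambda$ at each level $j\ge1$, and draw every $r$ uniformly. All claims are true, and after $T+1$ steps the process is back at $c^*$. The law $\nu$ of a uniformly chosen step has $\delta_1=\delta_2=0$.

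**If $I\notin\mathcal L$,** define $\Psi(c)=-j$ for true claims and $\Psi(c)=T+1-j$ for false ones. Let $G(w)=\Psi(\mathrm{next}(w))-\Psi(c)$. If $c$ is true, then $G\ge1$; for $j=0$ this holds because $c^*$ is false. If $c$ is false, then $h\ne P_{j-1}\circ\lambda$, so the next claim is true for at most $2d$ values of $r$. In either case the average of $G$ over $r$ is at least $1-2d(T+1)/|\mathbb F|\ge1/2$.

Given $\nu$, let $\bar\nu$ be the average of its $|\mathbb F|$ cyclic shifts in $r$. Then $\|\nu-\bar\nu\|_1\le|\mathbb F|\delta_2$, and under $\bar\nu$ the coordinate $r$ is uniform given $(c,h)$. Since $|\Psi|\le T+1$,
$$\tfrac12\le\mathbb E_{\bar\nu}G\le\mathbb E_\nu G+2(T+1)|\mathbb F|\delta_2\le(T+1)\delta_1+2(T+1)|\mathbb F|\delta_2 .$$
So we may take $\beta=1/(4(T+1)|\mathbb F|)$. ∎

*Proof of Theorem 2.* **From equal laws to uniform laws.** Let $Q=2^b$. Let $\mathcal R\subseteq(\mathbb F_2^b)^5$ consist of

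- the *real* tuples $(0,f_1(w),g_1(w),f_2(w),g_2(w))$ with $w\in\Omega$, and
- the *filler* tuples $(y_0,y_1,y_1,y_2,y_2)$ with $y_0\ne0$.

Membership in $\mathcal R$ can be tested in polynomial time because $f_2(w)=w$.

Suppose $I\in\mathcal L$, and take $\nu$ from Lemma 1. With probability $1/Q$, output a real tuple with $w\sim\nu$. Otherwise output a filler in which $y_0$ is uniform among nonzero strings and $\Pr[y_i=y]=(1-\Pr_\nu[f_i=y])/(Q-1)$ for $i=1,2$. Each of the five components is then uniform.

Suppose $I\notin\mathcal L$, and let $\xi=\beta/(9Q^2)$. We claim that under every distribution on $\mathcal R$, some nontrivial parity of some component has bias at least $\xi$. If not, Fourier inversion shows that each component takes each value with probability within $\xi$ of $1/Q$. In particular, the real tuples have mass $\alpha\ge1/(2Q)$. Let $\nu$ be the law of $w$ given that the tuple is real. Fillers contribute equally to the second and third components, so $\alpha\delta_1\le2\xi Q$. Likewise $\alpha\delta_2\le2\xi Q$. Hence $\delta_1+\delta_2\le8\xi Q^2<\beta$, contradicting Lemma 1.

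**From components to bits.** In time $\mathrm{poly}(b)$ one can construct a binary matrix with $b$ rows and $n_0$ columns in which every nontrivial combination of rows has weight between $0.4n_0$ and $0.6n_0$ (Naor and Naor 1993; Alon et al. 1992). Choose $t_0$ so that $t\ge\max\{|I|,3n_0,2\log_2(1/\xi)\}$. Place $\lfloor t/(0.6n_0)\rfloor$ copies of this matrix side by side to form $H$. Every nontrivial combination of the rows of $H$ has weight in $(t/2,t]$, so $H$ has full row rank. Define
$$\mathcal A=\{(x^1,\dots,x^5):(Hx^1,\dots,Hx^5)\in\mathcal R\},\qquad\mathcal K=(\ker H)^5 .$$

The parity $\chi_S$ averages to zero on every coset of $\mathcal K$, unless the part of $S$ in each of the five blocks is a combination of rows of $H$. A nonempty $S$ of that kind has more than $t/2$ elements in each block that it meets. This proves (c).

If such an $S$ has size at most $t$, it lies in one block, and $\chi_S$ is a nontrivial parity of one component $Hx^i$. Drawing a tuple with uniform components and then a uniform preimage therefore proves (a). Conversely, every nontrivial parity of a component equals $\chi_S$ for some $S$ with $t/2<|S|\le t$. Since $\xi\ge2^{-t/2}$, this proves (b). ∎

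## B. Hardness in the disjoint case

Fix a circuit accepting a nonempty set $\mathcal A\subseteq\{0,1\}^M$ and an even $t$ with $32\le t\le M$. By adding copy gates, we may assume that every node has at most two incoming and two outgoing wires, and that the output node is a gate. Let $k_a$ be the number of nodes, $k_d=t$ and $N=5k_a$.

**Channels.** Input node $i$ gets two *input channels* $(i,0)$ and $(i,1)$, one for each value. Each gate gets one channel for each assignment to its incoming wires. For the output gate, we keep only the assignments on which it outputs 1.

Create one *item* for each node, and two items $[e,0]$ and $[e,1]$ for each wire $e$. A channel holds

- the item of its node,
- the item $[e,v]$ for each outgoing wire $e$, where $v$ is the value it gives the node, and
- the item $[e,1-v]$ for each incoming wire $e$ on which it reads $v$.

Call an attack *valid* if it holds every item exactly once. A valid attack picks one channel per node, and the two ends of every wire agree. So valid attacks have size $k_a$ and correspond bijectively to strings $x\in\mathcal A$.

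Number the items $1,\dots,J$, give item $i$ the *label* $N^{-4-i}$, and let $s^*$ be the sum of these $J$ labels. Give each channel exactly five labels: those of its items, padded with zeros. An attack of size $k_a$ has $N$ labels, whose sum we call $s(S_a)$. Each item occurs in it fewer than $N$ times. By uniqueness of base-$N$ expansions, $s(S_a)=s^*$ if the attack is valid, and $|s(S_a)-s^*|\ge N^{-4-J}$ if it is not.

**Voters.** Each label is represented by three voters, using the following lemma.

**Lemma 2.** *Let $\Pi=\prod_{i=1}^3(1+i/N)$. For each $s\in[0,N^{-5}]$ there are $r_1,r_2,r_3\in(0,4/N)$ with*
$$\sum_i r_i=\frac6N+s,\qquad\sum_i r_i^2=\frac{14}{N^2}+2(7+s^*)s,\qquad\prod_i(1+r_i)=\Pi .$$

*Proof.* These equations prescribe the elementary symmetric functions of the $r_i$:
$$e_1=\frac6N+s,\qquad e_2=\frac{11}{N^2}+s\Big(\frac6N+\frac s2-7-s^*\Big),\qquad e_3=\Pi-1-e_1-e_2 .$$
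They differ from those of $(1/N,2/N,3/N)$ by at most $s$, $8s$ and $9s$. So on $[0,1]$, the cubic $r^3-e_1r^2+e_2r-e_3$ is within $18N^{-5}$ of $\prod_i(r-i/N)$. At the points $\frac1{2N},\frac3{2N},\frac5{2N},\frac7{2N}$, the latter alternates in sign and has absolute value at least $\frac38N^{-3}$. Hence the cubic has a root between each two consecutive points. ∎

For each label $s$ of each channel, add three *bloc voters* to that channel, with $p=r_i/(1+r_i)$ and $q=0$. Consider an attack of size $k_a$, and let $Y$ be the number of bloc voters who switch. The odds $r_i$ of the attacked bloc voters have sum $O_1=6+s(S_a)$ and sum of squares $O_2=14/N+2(7+s^*)s(S_a)$. Therefore
$$\Pr[Y\le2]=\Pi^{-N}\Big(1+O_1+\frac{O_1^2-O_2}{2}\Big)=\Pi^{-N}\Big(25-\frac7N-\frac{(s^*)^2}2+\frac{(s(S_a)-s^*)^2}{2}\Big).$$
Since $\Pi^N\le e^6$, this probability is larger for invalid attacks than for valid ones by at least $\rho=N^{-8-2J}/1000$.

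Using bisection, round each bloc probability to a rational within $\rho/(12N)$, with the same rounding for equal labels. This moves the law of $Y$ by at most $\rho/4$ in total variation. Next, add to each input channel one *signal voter* with $p=\eta:=\rho/(4N)$ and $q=1$. The chance that any signal voter switches is at most $\rho/20$.

All of these voters support $c_d$, and there are at most 16 per channel. Finally, add supporters of $c_a$, at most 16 per channel, until $c_d$ leads by five. Then $\Delta=3$, and the whole construction takes polynomial time.

**The reduced game.** The perturbations above total less than $\rho$, so every invalid attack of size $k_a$ is strictly dominated by every valid attack. Smaller attacks are weakly dominated by their supersets. We may therefore assume that the attacker chooses some $x\in\mathcal A$.

All valid attacks have the same multiset of labels, so they give $Y$ exactly the same law. Let $h(S_d,x)$ be the number of $i$ with $(i,x_i)\in S_d$. The defender wins with probability $\Phi(h(S_d,x))$, where
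$$\Phi(h)=\Pr[\,Y+\mathrm{Bin}(M-h,\eta)\le2\,].$$
Write $\nabla\Phi(h)=\Phi(h+1)-\Phi(h)$.

**Lemma 3.** *The function $\Phi$ is increasing and convex on $\{0,\dots,M\}$. Moreover, $\nabla^j\Phi(h)\ge\eta^j/200$ whenever $j\ge16$ and $h+j\le M$.*

*Proof.* Let $j\ge1$, and let $G(z)=\sum_ig_iz^i$ be the probability generating function of $Y+\mathrm{Bin}(M-h-j,\eta)$. For $0\le i\le j$, the value $\Phi(h+i)$ is the coefficient of $z^2$ in $G(z)(1-\eta+\eta z)^{j-i}/(1-z)$. By the binomial theorem,
$$\nabla^j\Phi(h)=\eta^j\,[z^2]\,G(z)(1-z)^{j-1}=\eta^j\Big(g_2-(j-1)g_1+\tbinom{j-1}{2}g_0\Big).$$
The function $G$ describes a sum of independent coins whose odds are each at most 1 and add up to some $O\in[5,7]$. Hence $g_0\ge e^{-7}$, $g_1=Og_0$ and $g_2\ge\frac12O(O-1)g_0\ge2g_1$. So the differences of orders 1 and 2 are positive. For $j\ge16$ we have $\binom{j-1}2\ge7(j-1)$, so the bracket is at least $g_2\ge10e^{-7}>1/200$. ∎

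Define the rational numbers
$$\tau^*=1-\mathbb E\,\Phi(\mathrm{Bin}(t,\tfrac12)),\qquad\gamma=2^{-t/2}(\eta/2)^t/200 .$$
Both can be computed in polynomial time.

**Lemma 4.** *Let $x$ be drawn from a distribution $\mu$ on $\mathcal A$.*

*(i) Let $|S_d|\le t$. If $x$ is uniform on the set of coordinates that have an input channel in $S_d$, the attacker wins against $S_d$ with probability at least $\tau^*$.*

*(ii) If some $S$ with $t/2<|S|\le t$ has bias at least $2^{-t/2}$, some defense holds $\mu$ to at most $\tau^*-\gamma$.*

*Proof.* (i) Suppose $S_d$ contains both channels of $i$ inputs and exactly one channel of $j$ others. Then $2i+j\le t$, and $h(S_d,x)$ is distributed as $i+\mathrm{Bin}(j,\frac12)$. Convexity and then monotonicity give
$$\mathbb E\,\Phi(h)\le\mathbb E\,\Phi(\mathrm{Bin}(2i+j,\tfrac12))\le1-\tau^* .$$

(ii) Let $j=|S|$, and extend $S$ to a set $S'$ of $t$ coordinates. For $y\in\{0,1\}^{S'}$, consider protecting the channels $(i,y_i)$ for $i\in S'$. For fixed $x$ and uniform $y$,
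$$\mathbb E_y\,\Phi(h)=1-\tau^*,\qquad\mathbb E_y\big[\chi_S(y)\Phi(h)\big]=\chi_S(x)\,2^{-j}\,\mathbb E\,\nabla^j\Phi(\mathrm{Bin}(t-j,\tfrac12)).$$
The second identity holds because $\chi_S(x)\chi_S(y)=(-1)^{j-i}$ when $x$ and $y$ agree on exactly $i$ coordinates of $S$. Now draw $y$ with probability $2^{-t}(1\pm\chi_S(y))$, using the sign of $\mathbb E_\mu\chi_S$. By Lemma 3, the defender wins with probability at least $1-\tau^*+\gamma$. ∎

*Proof of Theorem 1.* Apply the construction to the circuit of Theorem 2. If $I\in\mathcal L$, the attacker can play a $t$-wise uniform distribution, and Lemma 4(i) gives $\tau\ge\tau^*$. If $I\notin\mathcal L$, Lemma 4(ii) applies to every $\mu$, and the minimax theorem gives $\tau\le\tau^*-\gamma$. As EXP is closed under complement, both statements follow. ∎

*Proof of Theorem 3.* Apply Theorem 2 to $\mathcal L$ and to its complement with the same $t$, obtaining $\mathcal A_1\subseteq\{0,1\}^{M_1}$ and $\mathcal A_2$. Build the election from $\mathcal A_1\times\mathcal A_2$. Suppose that $I\in\mathcal L$, so that $\mathcal A_1$ satisfies (a) and $\mathcal A_2$ satisfies (b). The other case is symmetric. By Lemma 4(ii), $\tau\le\tau^*-\gamma$.

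Take an optimal attacker distribution $\mu$ on $\mathcal A_1\times\mathcal A_2$. Adding a fixed vector to $x$ has the same effect on $h$ as permuting the defender's actions, so it preserves $\max_{S_d}\mathbb E\,\Phi(h)$. This maximum therefore does not increase when we add an independent uniform element of $\mathbb F_2^{M_1}\times\mathcal K_2$, where $\mathcal K_2$ is the subspace from (c).

After this addition, the first part of $x$ is uniform and independent of the second. The second part lies in $\mathcal A_2$ and is $(t/2)$-wise uniform. Replace the first part by an independent $t$-wise uniform element of $\mathcal A_1$. No payoff changes, since each $S_d$ involves at most $t$ coordinates. The result is an optimal attacker strategy $\mu'$.

Against every $S_d$, the strategy $\mu'$ wins with probability at least $\tau$. If $S_d$ contains at most $t/2$ input channels of the second part, then by Lemma 4(i) it wins with probability at least $\tau^*\ge\tau+\gamma$. An $\epsilon$-optimal defense thus plays such sets with probability at most $\epsilon/\gamma$.

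Only one part can have more than $t/2$ of its input channels protected, and its identity reveals whether $I\in\mathcal L$. This test is always correct for an optimal defense. It is correct with probability at least $2/3$ when $\epsilon=\gamma/3$. ∎

## C. Analysis of ClassGame

Assume $k_a\ge1$ and $\epsilon<1$. Cap all voter weights at $L$, which changes no payoff. Let $\epsilon_0=\epsilon/13$ and $d=\lceil(2\kappa/\epsilon_0)^2\rceil$. Choose $\delta$ so that $1/\delta$ is an integer and $\delta\max\{\kappa,\,8\cdot3^d\}\le\epsilon_0$.

Write $A=S_a$ for the attacked channels and $B=C\setminus S_d$ for the unprotected ones. By drawing all persuasion and immunization events in advance, we can write
$$Z:=X/L=\sum_{u\in A}Y_u+\sum_{u\in A\cap B}Y'_u ,$$
where the pairs $(Y_u,Y'_u)$ are nonnegative and independent across channels. The payoff $U(A,B)=\mathbb E\,\phi(Z)$ is nondecreasing in both sets. Let $\tau_\phi$ be the value of this game.

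**Lemma 5.** *Remove random elements from $A$, or from $B$, independently of the variables $Y_u,Y'_u$. If each element is removed with probability at most $\delta$, the expected payoff falls by at most $\epsilon_0$.*

*Proof.* Condition on the variables $Y_u,Y'_u$, and assume $Z>0$. The new total $Z'$ satisfies $Z'\le Z$ and $\mathbb EZ'\ge(1-\delta)Z$. Also,
$$\phi(Z)-\phi(Z')\le\kappa\big(\min\{Z,1\}-\min\{Z',1\}\big)\le\kappa(1-Z'/Z).$$
The right side has expectation at most $\kappa\delta\le\epsilon_0$. ∎

**Steps 1 and 2.** Suppose the algorithm stops at step 2. Then $F\cup\{u\}$ is a feasible attack whose values $\zeta_{u1}$ sum to at least $1/\delta$. Against any defense, Markov's inequality gives
$$\Pr[Z<1]\le e\,\mathbb E\,e^{-Z}\le e^{1-1/\delta}\le\delta .$$
So $\tau_\phi\ge1-\delta$, and every defense is $\epsilon$-optimal.

Otherwise, call an attack *normal* if it contains $F$. Any attack of size $k_a$ becomes normal if we remove $|F\setminus A|$ uniformly random elements of $A\setminus F$ and add $F$. Each element is removed with probability at most $|F|/k_a\le\delta$. By Lemma 5, this costs the attacker at most $\epsilon_0$ against every $B$.

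**Step 3.** We round a signature entry to 0 if it is below $\delta/k_a$, to $\infty$ if it is above $1/\delta$, and down to a power of $1+\delta$ otherwise. From here on, constants in $O(\cdot)$ depend on $\epsilon$ and $\kappa$.

**Lemma 6.** *There are $K=O(\log(m+1))$ classes. If a permutation $\pi$ of $C$ preserves every class, then $|U(\pi A,\pi B)-U(A,B)|\le3\epsilon_0$ for all normal $A$ and all $B$.*

*Proof.* Consider a supporter of $c_d$ with probabilities $p,q$ and weight $wL$, where $w\le1$. Let $y_j=1-e^{-jw}$. This voter contributes the integral $\int y_j/(1-sy_j)\,ds$ over $[0,p(1-q)]$ to $\zeta_{uj}$, and the same integral over $[p(1-q),p]$ to $\omega_{uj}$. For $1\le j\le d$, the integrand is nondecreasing in $j$ and lies between $y_1$ and $de^dy_1$. Hence
$$\zeta_{u1}\le\zeta_{uj}\le de^d\zeta_{u1},\qquad\omega_{u1}\le\omega_{uj}\le de^d\omega_{u1}.$$
So the rounded first entry of a signature leaves $O(1)$ possibilities for the rest. There are $O(\log(m+1))$ rounded values of $\omega_{u1}$. Outside $F$ we have $\zeta_{u1}\le1/(\delta^2k_a)$, which allows only $O(1)$ rounded values. This bounds $K$.

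The function $y\mapsto\phi(-\ln y)$, with value 1 at $y=0$, is $e\kappa$-Lipschitz on $[0,1]$. Its Bernstein polynomial $\sum_{j=0}^dc_jy^j$ approximates it to within $e\kappa/(2\sqrt d)\le\epsilon_0$. The coefficients satisfy $\sum_j|c_j|\le\sum_i\binom di2^{d-i}=3^d$. Thus
$$\Big|U(A,B)-\sum_{j=0}^dc_j\,\mathbb E\,e^{-jZ}\Big|\le\epsilon_0 . \tag{1}$$
For $j\ge1$ we have $\mathbb E\,e^{-jZ}=e^{-s}$, where $s=\sum_{u\in A}\zeta_{uj}+\sum_{u\in A\cap B}\omega_{uj}$.

Let $\tilde s$ be the same sum with rounded entries. If $\tilde s=\infty$, then $e^{-s}\le\delta$. Otherwise $\tilde s\le s\le(1+\delta)\tilde s+2\delta$. In both cases $|e^{-s}-e^{-\tilde s}|\le3\delta$. We allow $4\delta$, so that the signatures need only be computed to inverse-polynomial accuracy.

Since $F\subseteq A$, the permutation $\pi$ leaves $\tilde s$ unchanged. By (1), it changes the payoff by at most $2\epsilon_0+8\cdot3^d\delta\le3\epsilon_0$. ∎

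**Step 4.** Let class $i$ have $n_i$ channels. A *count vector* is an integer vector whose $i$th entry lies in $[0,n_i]$. An attacker vector $a$ is feasible if $\sum_ia_i\le k_a$ and $a_i=n_i$ for the classes inside $F$. A defender vector $b$ is feasible if $\sum_ib_i\ge m-k_d$.

**Lemma 7.** *One can list in polynomial time families $\mathcal N_a$ and $\mathcal N_d$ of feasible vectors with the following properties. For every feasible $a$, some $a'\in\mathcal N_a$ has $a'\ge(1-\delta)a$. For every feasible $b$, some $b'\in\mathcal N_d$ has $b'\le(1+\delta)b$.*

*Proof.* List all feasible vectors in which each entry has one of two forms:

- $\lfloor j\delta n_i/2\rfloor$ for an integer $0\le j\le2/\delta$, or
- $\min\{n_i,gz_i\}$, where $g\in\{1,\dots,m\}$ is common to these entries and the integers $z_i\ge0$ sum to at most $4K/\delta$.

There are at most $m(2/\delta+2)^K\binom{K+4K/\delta}{K}=m\,2^{O(K)}$ such vectors, which is polynomial. For an integer $0\le r\le m$, let $g(r)=\max\{1,\lfloor\delta r/K\rfloor\}$. Then $r/g(r)\le2K/\delta$, and $Kg(r)\le\delta r$ whenever $g(r)>1$.

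Given $a$, keep the entries inside $F$, which have the first form. Let $r$ be the sum of the other entries, and let $g=g(r)$. If $g=1$, keep those entries too. Otherwise use the second form with $z_i=\lceil(1-\delta)a_i/g\rceil$. Then $\sum_igz_i\le(1-\delta)r+Kg\le r$, so the new vector is feasible and is in the list.

Given $b$, first treat the entries with $b_i>n_i/2$. Use the first form with the least $j$ such that $j\delta n_i/2\ge b_i$. Then $b_i\le b'_i\le\min\{n_i,(1+\delta)b_i\}$. Let $r$ be the sum of the other entries, and let $g=g(r)$. If $g=1$, keep them. Otherwise set $b'_i=gz_i$ with $z_i=\lfloor(1+\delta)b_i/g\rfloor$, so that $b'_i\le(1+\delta)b_i\le n_i$. These entries sum to at least $(1+\delta)r-Kg\ge r$, and $\sum_iz_i\le4K/\delta$. So $b'$ is feasible and is in the list. ∎

**Step 5.** Let $\hat U(a,b)$ be the expectation of $U(A,B)$ over independent uniformly random sets with counts $a$ and $b$. A uniform set with one count vector becomes a uniform set with another when we add or remove random channels within each class. So Lemma 5 and monotonicity give, for $a'$ and $b'$ as in Lemma 7,
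$$\hat U(a',\cdot)\ge\hat U(a,\cdot)-\epsilon_0,\qquad\hat U(\cdot,b')\le\hat U(\cdot,b)+\epsilon_0 . \tag{2}$$
The second inequality uses $b\ge(1-\delta)b'$.

For these random sets, $\mathbb E\,e^{-jZ}$ is a product over classes. The factor for class $i$ is the coefficient of $y^{a_i}z^{b_i}$ in
$$\prod_{u\text{ in class }i}\big(1+z+y\,e^{-\zeta_{uj}}+yz\,e^{-\zeta_{uj}-\omega_{uj}}\big),$$
divided by $\binom{n_i}{a_i}\binom{n_i}{b_i}$. By (1), we can therefore compute each $\hat U(a,b)$ to within $2\epsilon_0$ in polynomial time. Step 5 solves the game on $\mathcal N_a\times\mathcal N_d$ with these entries.

*Proof of Theorem 4.* Every step takes polynomial time, and feasibility of $b$ keeps the output within budget. It remains to bound the error. Let $\pi$ be a uniformly random class-preserving permutation.

Draw $B$ from an optimal defense and let $b$ be its count vector. For any feasible $a$, draw $A$ uniformly with counts $a$. Given $b$, the sets $\pi A$ and $\pi B$ are independent and uniform with their counts. So Lemma 6 gives
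$$\mathbb E\,\hat U(a,b)=\mathbb E\,U(\pi A,\pi B)\le\tau_\phi+3\epsilon_0 .$$
By (2), the game $\hat U$ on $\mathcal N_a\times\mathcal N_d$ has value at most $\tau_\phi+4\epsilon_0$. The entries are computed to within $2\epsilon_0$, so the output holds every vector in $\mathcal N_a$ to $\tau_\phi+8\epsilon_0$. By (2) again, it holds every feasible vector to $\tau_\phi+9\epsilon_0$.

The output defense is invariant under class-preserving permutations. By Lemma 6, it holds every normal attack to $\tau_\phi+12\epsilon_0$. It therefore holds every attack to $\tau_\phi+13\epsilon_0=\tau_\phi+\epsilon$. ∎

## D. Nondisjoint case

*Proof of Theorem 5.* Both games are linear programs of exponential size, so both are in EXP.

Convert the circuit of Theorem 2 into a CNF with one variable per node and at most three literals per clause, whose satisfying assignments are the accepting computations. Add the clause $y\vee\neg y$ for every variable $y$, and let $k_d$ be the number of variables. A set of at most $k_d$ literals then meets every clause exactly when it is a satisfying assignment. The number $s$ of clauses is polynomial in $t$, so we may choose $t$ with $s\le2^{t/2}/8$. Set $k_a=t$.

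**Channels.** Create a *defense channel* for each literal, with $p=0$ and $q=1$ on its links. The other channels are *attack channels*, with $p=1$ and $q=0$.

- Each clause has an attack channel with $t$ voters of its own. They are also linked to the defense channels of the clause's literals.
- Each input literal has an attack channel with one voter of its own, who is also linked to that literal's defense channel.

These voters support $c_d$. Add supporters of $c_a$ so that $\Delta=t$. The attacker wins exactly by attacking a clause with no protected literal, or by attacking $t$ unprotected input literals.

If $I\in\mathcal L$, the defender draws a $t$-wise uniform $x\in\mathcal A$ and protects the true literals of its computation. Every clause is met, and any $t$ input literals are all false with probability $2^{-t}$ or 0. Hence $\tau\le2^{-t}$.

If $I\notin\mathcal L$, let $\delta=2^{-t/2}/4$, and suppose some defense holds every attack to $(1+\delta)2^{-t}$. It misses each clause with probability at most $2^{1-t}$. So it protects a satisfying assignment except with probability $s2^{1-t}\le\delta$. Conditioning on this event gives a distribution on $\mathcal A$. Attacking the $t$ literals that are false in a given pattern shows that every pattern on $t$ coordinates has probability at most
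$$2^{-t}\,\frac{1+\delta}{1-\delta}\le2^{-t}(1+3\delta).$$
Every nonempty set of at most $t$ coordinates then has bias at most $3\delta<2^{-t/2}$, contradicting Theorem 2(b). Hence $\tau>(1+\delta)2^{-t}$.

**Groups.** The candidates are the original winner, one rival for each clause, and one special rival. For a clause rival $c$, let $E_c$ be the set of literals in the clause, and let $\Delta_c=|E_c|$. For the special rival, let $E_c$ be the set of all input literals, and let $\Delta_c=t$.

Each literal is a group. It casts two votes for the winner, and two for each rival $c$ whose set $E_c$ does not contain it. One extra group casts $2(|E_c|-\Delta_c)+1$ votes for each rival $c$. All counts are polynomially bounded.

The winner leads $c$ by $2\Delta_c-1$. Deleting a literal group lowers this lead by 2 if the literal is in $E_c$, and otherwise leaves it unchanged. Deleting the extra group raises every lead, so we may assume the attacker never tries it. The winner is then never tied. The attacker succeeds exactly by deleting all literals of a clause, or by deleting $t$ input literals. The two bounds on $\tau$ follow by the same argument as for channels. ∎

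## E. Uncertain margins

*Proof of Theorem 6.* For stochastic uncertainty, let $\phi$ interpolate linearly between the values $\phi(j/L)=\Pr[\Delta\le j]$ at integers $j\ge0$. This is a $\kappa$-ramp, and $\Pr[X\ge\Delta]=\mathbb E\,\phi(X/L)$. So Theorem 4 applies.

For asymmetric uncertainty, let $w=\lceil\epsilon L/\kappa\rceil$. Let $\phi_j(X/L)$ rise linearly from 0 at $X=j-w$ to 1 at $X=j$. Each $\phi_j$ with $1\le j\le L$ is a $(\kappa/\epsilon)$-ramp. For a fixed defense, define the nonincreasing function $G(j)=\max_{S_a}\Pr[X\ge j]$. Since $X$ is an integer,
$$G(j)\le\max_{S_a}\mathbb E\,\phi_j(X/L)\le G(j-w+1).$$
By telescoping,
$$\sum_j\Pr[\Delta=j]\,\big(G(j-w+1)-G(j)\big)\le\frac\kappa L(w-1)\le\epsilon .$$
So for every defense, the true objective is within $\epsilon$ of the upper bound $\sum_j\Pr[\Delta=j]\max_{S_a}\mathbb E\,\phi_j(X/L)$.

In Appendix C, the set $F$, the test in step 2, the classes, the nets and the map $b\mapsto b'$ depend on the ramp only through its Lipschitz bound. Every inequality there therefore holds for all the $\phi_j$ at once. Let $\hat U_j$ be the count game for $\phi_j$, and replace step 5 by the following linear program over distributions $\sigma$ on $\mathcal N_d$:
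$$\min\ \sum_j\Pr[\Delta=j]\,v_j\quad\text{subject to}\quad v_j\ge\sum_b\sigma_b\,\hat U_j(a,b)\quad\text{for all }j\text{ and all }a\in\mathcal N_a .$$
Averaging the inequalities in the proof of Theorem 4 over $j$ shows that the solution minimizes the upper bound to within $\epsilon$. It is thus $2\epsilon$-optimal for the true objective, and replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎
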